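# Bounded Memory with General Signals: Salience, Jumps, and Transition Chances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilson (2014) describes the optimal finite memory for a two-state, two-action decision when signals take finitely many values and stop with a small chance $\eta$. I allow any signal that never reveals the state. The memory size is fixed and at least three, and the prior is one at which information matters. As $\eta\to0$, optimal protocols react only to extreme signals, even when likelihood ratios are unbounded. With bounded likelihood ratios they move only between adjacent memory states. With unbounded ones they must jump whenever they use three or more inequivalent states. For bounded likelihood ratios with atoms or power-law tails at the endpoints, I find every transition chance up to a factor $1+o(1)$. This class includes all finite signals, for which Wilson's description of the interior states was partial. Throughout the class, a stronger prior weakly tilts the limiting transition odds in its favor at every interior state.

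## 1 Introduction

A decision maker (DM) watches a stream of signals about a binary state of the world and must choose one of two actions when the stream ends. He can remember only which of $M$ memory states he occupies. Wilson (2014, Proposition 4) describes his optimal protocol for signals with finitely many realizations and a small termination chance $\eta$. He ignores all but the two most extreme realizations and moves one memory state at a time. He leaves the two extremal states with chances of order $\sqrt\eta$, and the interior states with chances bounded away from zero.

That theorem leaves two questions. First, which conclusions depend on the signal being finite? A continuous signal has no strongest realization of positive probability, and a Gaussian signal has no bound on its strength. Second, what are the transition chances? Wilson identifies some interior states at which the DM reacts for sure and some at which he randomizes, but calls this characterization partial.

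This paper addresses both questions. I assume throughout that $M\ge3$ is fixed, that no signal reveals the state, and that information matters. The main result is Proposition 2.

*Salience needs no further assumption.* For small $\eta$, the DM ignores all likelihood ratios in any given compact interval inside their range. When the range is unbounded, the usual proof is unavailable, since there is no finite bound on the spread of beliefs that an optimal protocol must approach. I use instead a pair of inequalities, Lemma 2, that hold at every $\eta$.

*The absence of jumps depends on boundedness.* For small $\eta$ there are no jumps if the likelihood ratio is bounded. If it is unbounded, every optimal protocol with three or more inequivalent states jumps.

*The transition chances can be computed.* For every bounded signal, Proposition 1 reduces the leading term of the payoff loss to a finite-dimensional program. When the likelihood ratio has atoms or power-law tails at its endpoints, the program yields all $2(M-1)$ transition chances with their constants. With a common tail exponent $\alpha$, exits from the extremal states have order $\eta^{(1+\alpha)/(2+\alpha)}$, and exits from interior states have order $\eta^{\alpha/(2+\alpha)}$. Finite signals have $\alpha=0$, and Corollary 1 reads their limiting chances off a taut string.

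For the same class of signals, Corollary 2 shows that the limiting odds of moving up rather than down are weakly increasing in the prior at every interior state. It also gives finite signals for which no prior makes the DM ignore the lowest realization at an interior state.

The ladder of memory states and the limiting payoff are due to Hellman and Cover (1970), who treated general signals with an infinite sample. In their setting an optimum generally does not exist. The results here concern exactly optimal protocols at $\eta>0$.

## 2 The Model with General Signals

Apart from the signal space, the model is Wilson's. The state of the world is $\theta\in\{H,L\}$, with prior $p_0\in(0,1)$ on $H$. Action 0 pays zero, and action 1 pays $\pi^H>0$ or $\pi^L<0$. The prior bias is $\beta=p_0\pi^H/((1-p_0)|\pi^L|)$, and $b=\frac12\log\beta$. Payoffs are measured in units of $\sqrt{p_0\pi^H(1-p_0)|\pi^L|}$.

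In each period the process ends with chance $\eta\in(0,1)$. Otherwise the DM sees an independent signal $s$ with law $\mu^\theta$ on an arbitrary measurable space. The laws $\mu^H,\mu^L$ are distinct and mutually absolutely continuous. Put
$$\xi=d\mu^H/d\mu^L,\qquad \zeta=\tfrac12\log\xi,\qquad h_+=\operatorname{ess\,sup}\zeta,\qquad h_-=-\operatorname{ess\,inf}\zeta .$$
Then $h_\pm\in(0,\infty]$. The signal is *bounded* if $h=h_++h_-$ is finite.

A protocol consists of an initial distribution $g$ over memory states, transition chances $\sigma_{ij}(s)$, and actions $a_i\in\{0,1\}$ to be taken upon termination. Let $\Pi^*(\eta)$ be the highest payoff with at most $M$ states. I fix $M\ge3$ and assume that *information matters*:
$$|b|<R\equiv(M-1)h .$$
With $\lambda=e^{2h}$, this is Wilson's condition $\max(\beta,1/\beta)<\lambda^{M-1}$. It always holds for unbounded signals.

Exchanging the names of $H$ and $L$ and of the two actions changes payoffs only by a constant, and reverses the signs of $b$ and $\zeta$. Arguments "by symmetry" refer to this exchange. Limits are taken as $\eta\to0$, and $X\sim Y$ means $X=(1+o(1))Y$.

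## 3 Preliminary Analysis: Beliefs and Cutoffs

Let $\tau^\theta_{ij}=\int\sigma_{ij}\,d\mu^\theta$ and $\rho=\eta/(1-\eta)$. Given $\theta$, let $f_i^\theta$ be the chance of ending in memory state $i$. Let $v_i^\theta$ be the chance of eventually taking action 1 when starting from $i$. These are the unique solutions of
$$\rho(f^\theta-g)=f^\theta(\tau^\theta-I),\qquad \rho(v^\theta-a)=(\tau^\theta-I)v^\theta .\tag{1}$$
With $x_i=e^bf_i^H$ and $y_i=e^{-b}f_i^L$, the payoff is $\Pi=\sum_ia_i(x_i-y_i)$. An optimum exists, because the transition rules form a weak\* compact set on which $\tau^H$ and $\tau^L$ are continuous.

States that are never reached can be deleted. If two states are *equivalent*, meaning that they have the same pair $(v^H,v^L)$, all entries into one can be redirected to the other without changing $v$ or $\Pi$. Following Wilson, I take an optimal protocol to be reduced in this way, with $n\le M$ states. If $n=M$, nothing was removed.

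Define the *belief* $z_i=\frac12\log(x_i/y_i)$ and the *mass* $m_i=\sqrt{x_iy_i}$ of state $i$. The prior belief is $b$, and a signal moves the belief $z_i$ to $z_i+\zeta$. When actions are chosen optimally,
$$\sum_im_ie^{\pm z_i}=e^{\pm b},\qquad \Pi=2\sum_im_i(\sinh z_i)^+ .\tag{2}$$

Wilson proves the next lemma for finite signals, building on Piccione and Rubinstein (1997). I include a proof for general signals.

**Lemma 1 (Cutoffs).** *The states of an optimal protocol can be ordered so that $\Delta^\theta_i\equiv v^\theta_{i+1}-v^\theta_i>0$. Put $t_i=\frac12\log(\Delta_i^L/\Delta_i^H)$, $t_0=-\infty$ and $t_n=\infty$. Then $t_{j-1}\le z_j\le t_j$ for all $j$. The DM starts in $j$ only if $b\in[t_{j-1},t_j]$. Almost surely, he goes from $i$ to $j$ only if $z_i+\zeta\in[t_{j-1},t_j]$.*

*Proof.* Let $V_j(z)=e^{2z}v_j^H-v_j^L$. By (1), the derivative of $\Pi$ in the direction of another rule $\sigma'$ is
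$$\rho^{-1}\sum_{i,j}y_i\int(\sigma'_{ij}-\sigma_{ij})\,V_j(z_i+\zeta)\,d\mu^L .$$
So state $i$ almost surely goes to a maximizer of $V_j(z_i+\zeta)$. Since $\Pi=e^{-b}\sum_jg_jV_j(b)$, initial states maximize $V_j(b)$.

Every state is therefore a maximizer at some belief. As no two are equivalent, $v^H$ and $v^L$ rank them in the same strict order. Moreover,
$$V_{j+1}(z)-V_j(z)=\Delta_j^L(e^{2(z-t_j)}-1).$$
Hence the $t_j$ are nondecreasing, and $j$ is a maximizer exactly on $[t_{j-1},t_j]$. Finally, (1) writes $(1+\rho)(x_j,y_j)$ as a sum of flows into $j$, each carrying a belief in that interval. So $z_j$ lies in it too. ∎

Write $u_i^\theta=\sum_{j>i}\tau_{ij}^\theta$ and $d_i^\theta=\sum_{j<i}\tau_{ij}^\theta$ for the chances of moving up and down. A *jump* is a move between non-adjacent states.

## 4 Two General Properties of an Optimal Memory

The first property holds for every signal and every $\eta$. For $p\ge0$ let
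$$K_+(p)=E^L(e^{-2p}\xi-1)^+,\qquad K_-(p)=E^H(e^{-2p}/\xi-1)^+ .$$
These measure the expected surplus from crossing a cutoff at distance $p$. Each $K_\pm$ is nonincreasing, and is positive exactly when $p<h_\pm$.

**Lemma 2 (Surplus Bounds).** *In an optimal protocol, for every $i<n$,*
$$K_+(t_i-z_i)\le\rho+\min(d_i^L,d_{i+1}^L),\qquad K_-(z_{i+1}-t_i)\le\rho+\min(u_i^H,u_{i+1}^H).\tag{3}$$

*Proof.* By symmetry it suffices to prove the first inequality. By (1),
$$\rho f_i^\theta+f_i^\theta\sum_{j\ne i}\tau^\theta_{ij}=\rho g_i+\sum_{j\ne i}f_j^\theta\tau_{ji}^\theta .\tag{4}$$
To *weigh (4) at $t$*, multiply its $H$ version by $e^{b-2t}$ and subtract $e^{-b}$ times its $L$ version. A flow with belief $z$ and $L$-weight $y$ then contributes $y(e^{2(z-t)}-1)$.

Weigh (4) at $t_i$. The right side is nonpositive by Lemma 1. On the left, upward moves contribute $y_iK_+(t_i-z_i)$, and the remaining terms contribute at least $-y_i(\rho+d_i^L)$. This proves the bound with $d_i^L$.

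For the other bound, let $\varepsilon_{jl}(s)=\sum_{j'>l}\sigma_{jj'}(s)-\mathbf 1\{j>l\}$. The value equations in (1) give
$$\rho\big[V_j(z_i)-a_j(e^{2z_i}-1)\big]=\sum_{l<n}\Delta_l^L\,E^L\big[\varepsilon_{jl}\,(e^{2(z_i-t_l)}\xi-1)\big].$$
Subtract the case $j=i+1$ from the case $j=i$. Since $a_i$ is optimal at $z_i$, the left side is at most $\rho[V_i(z_i)-V_{i+1}(z_i)]\le\rho\Delta_i^L$.

For $l\neq i$, both $\varepsilon_{il}$ and $\varepsilon_{i+1,l}$ lie in the same interval, $[0,1]$ or $[-1,0]$. By Lemma 1, $\varepsilon_{il}$ maximizes the integrand on that interval, so these terms are nonnegative. The term $l=i$ is at least $\Delta_i^L[K_+(t_i-z_i)-d_{i+1}^L]$. Divide by $\Delta_i^L$. ∎

The second property concerns bounded signals. The limiting beliefs, cutoffs and extremal masses will be
$$z_i^*=\frac{b-R}2+(i-1)h,\qquad t_i^*=z_i^*+h_+,\qquad m_1^*=\frac{\sinh\frac{R-b}2}{\sinh R},\qquad m_M^*=\frac{\sinh\frac{R+b}2}{\sinh R}.$$
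For $z,t\in[z_1^*,z_M^*]$ put
$$G(z,t)=\frac{\sinh(\min(z,t)-z_1^*)\,\sinh(z_M^*-\max(z,t))}{\sinh(z_M^*-z_1^*)},\tag{5}$$
and define the positive constants
$$\gamma=m_1^*m_M^*,\qquad A_i=G(z_i^*,0)/\gamma\quad(1<i<M),\qquad B_k=G(t_k^*,b)\quad(1\le k<M).$$

The tails of the signal are measured with $d\nu=e^{\zeta}d\mu^L=e^{-\zeta}d\mu^H$. Let
$$F_\pm(p)=\nu\{\pm\zeta\ge h_\pm-p\},\qquad w_\pm(u)=\frac1u\int_0^uF_\pm^{-1}(q)\,dq,$$
where $F_\pm^{-1}(q)=\inf\{p\ge0:F_\pm(p)\ge q\}$ and $\inf\emptyset=\infty$. Thus $w_+(u)$ is the average shortfall of $\zeta$ from $h_+$ over the highest signals of total $\nu$-measure $u$. Both $w_\pm$ are nondecreasing and vanish as $u\downarrow0$.

For positive $m_2,\dots,m_{M-1}$ and $c_1,\dots,c_{M-1}$, let
$$J_\eta(m,c)=\sum_{i=2}^{M-1}A_im_i+\sum_{k=1}^{M-1}\Big[\frac{\eta B_k}{c_k}+w_+\Big(\frac{c_k}{m_k}\Big)+w_-\Big(\frac{c_k}{m_{k+1}}\Big)\Big],\tag{6}$$
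where $m_1$ and $m_M$ are held at $m_1^*$ and $m_M^*$. Let $\Phi(\eta)=\inf J_\eta$.

**Proposition 1 (The Payoff Loss).** *For every bounded signal, $\Phi(\eta)\to0$ and*
$$\bar\Pi-\Pi^*(\eta)\sim2\gamma\,\Phi(\eta),\qquad\text{where }\ \bar\Pi=\frac{\cosh(R+b)-1}{\sinh R}.$$

The number $\bar\Pi$ is the Hellman–Cover bound, which appears in Wilson's Proposition 3. In (6), $c_k$ stands for the traffic between states $k$ and $k+1$. Light traffic is costly because the initial state keeps its influence. To carry heavier traffic, the DM must either spend longer in the poorly informed interior states or react to weaker signals.

## 5 A Three-State Example

Take $M=3$, $b=0$ and a symmetric signal. Then
$$m_1^*=m_3^*=\frac1{2\cosh h},\qquad A\equiv A_2=\sinh2h,\qquad B\equiv B_1=B_2=\frac{\sinh(h/2)}{2\cosh h}.$$
Both calculations below are instances of Proposition 2(c).

Suppose first that the signal is binary and correct with chance $q>\frac12$. Each realization has $\nu$-measure $\kappa=\sqrt{q(1-q)}$. The leading part of (6) is $Am+2\eta B/c$, subject to $c\le\kappa m$, so $c^2=2\eta B\kappa/A$. The chance of leaving state 1 after a high signal is asymptotic to $c/(\kappa m_1^*)=\sqrt{2\eta}$. This agrees with the exact symmetric rule in Wilson's Section 5.

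Now let $s\in[-1,1]$ have density $(1\pm qs)/2$ in states $H$ and $L$, with $0<q<1$. Then $F_\pm(p)\sim\kappa p$ as $p\downarrow0$, where $\kappa=(1-q^2)^{3/2}/(2q)$. The leading part of (6) becomes
$$Am+\frac{2\eta B}c+\frac c{\kappa m}.$$
At the minimum, each term equals $\epsilon=(2AB\eta/\kappa)^{1/3}$. The middle state reacts only when $|\zeta|$ is within $(1+o(1))\epsilon$ of its maximum, and the extremal states are left with chances of order $\eta^{2/3}$. So even the undecided DM ignores almost everything he sees.

## 6 Optimal Protocols as the Termination Chance Vanishes

Say that a bounded signal has *regular tails* if
$$F_\pm(p)\sim\kappa_\pm p^{\alpha_\pm}\quad\text{as }p\downarrow0,\qquad\text{for some }\kappa_\pm>0,\ \alpha_\pm\ge0 .$$
An exponent of zero means an atom at that endpoint, so every finite signal qualifies. By symmetry assume $\alpha\equiv\alpha_+\ge\alpha_-$, and put $\delta=\eta^{1/(2+\alpha)}$. For interior $i$ let
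$$N_i(c)=\begin{cases}\max(c_i/\kappa_+,\ c_{i-1}/\kappa_-)&\text{if }\alpha_-=\alpha=0,\\[2pt] \big[(c_i/\kappa_+)^{1/\alpha}+(c_{i-1}/\kappa_-)^{1/\alpha}\big]^\alpha&\text{if }\alpha_-=\alpha>0,\\[2pt] c_i/\kappa_+&\text{if }\alpha_-<\alpha .\end{cases}$$
Define
$$\Psi(c)=\sum_{k=1}^{M-1}\frac{B_k}{c_k}+\sum_{i=2}^{M-1}\big[(1+\alpha)A_iN_i(c)\big]^{1/(1+\alpha)},\tag{7}$$
omitting the variable $c_1$ and its term if $\alpha_-<\alpha$. As a function of $\log c$, $\Psi$ is strictly convex and tends to infinity at infinity. It therefore has a unique minimizer $\hat c$. Set
$$\hat m_i=\Big(\frac{N_i(\hat c)}{[(1+\alpha)A_i]^\alpha}\Big)^{1/(1+\alpha)},\qquad \bar m_i=\delta\hat m_i,\qquad \bar c_k=\delta^{1+\alpha}\hat c_k,\tag{8}$$
and let $\bar m_1=m_1^*$ and $\bar m_M=m_M^*$.

**Proposition 2 (Optimal Protocols with General Signals).** *Fix $M\ge3$, distinct mutually absolutely continuous signal laws, and a prior at which information matters. Take any sequence of optimal protocols with $\eta\to0$.*

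*(a) Salience. For every signal, $\liminf(t_i-z_i)\ge h_+$ and $\liminf(z_{i+1}-t_i)\ge h_-$ at each cutoff. So for any compact $Z\subset(-h_-,h_+)$ and small $\eta$, the DM almost surely stays in his current state when $\zeta\in Z$.*

*(b) Jumps. If the signal is bounded, then for small $\eta$ we have $n=M$ and there are no jumps. Also $z_i\to z_i^*$ and $t_i\to t_i^*$. If the signal is unbounded, then at every $\eta$ an optimal protocol with $n\ge3$ jumps with positive chance. If $h_+=h_-=\infty$, then $n=M$ at every $\eta$.*

*(c) Equal tails. If the signal has regular tails with $\alpha_-=\alpha$, then $\bar\Pi-\Pi^*(\eta)\sim2\gamma\Psi(\hat c)\delta$, and for $k=1,\dots,M-1$,*
$$u_k^H\sim e^{2h_+}u_k^L\sim e^{h_+}\frac{\bar c_k}{\bar m_k},\qquad d_{k+1}^L\sim e^{2h_-}d_{k+1}^H\sim e^{h_-}\frac{\bar c_k}{\bar m_{k+1}} .\tag{9}$$

*(d) Unequal tails. If the signal has regular tails with $\alpha_-<\alpha$, the conclusions of (c) hold with*
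$$\hat c_k=\big[\kappa_+(1+\alpha)^\alpha B_k^{1+\alpha}/A_k\big]^{1/(2+\alpha)}\qquad(k\ge2)$$
*and with $\bar c_1$ defined as follows. If $\alpha_->0$, it is the positive root $c$ of*
$$\frac1{1+\alpha}\Big(\frac c{\kappa_+\bar m_1}\Big)^{1/\alpha}+\frac1{1+\alpha_-}\Big(\frac c{\kappa_-\bar m_2}\Big)^{1/\alpha_-}=\frac{\eta B_1}c .\tag{10}$$
*If $\alpha_-=0$, it is the smaller of $\kappa_-\bar m_2$ and the root of (10) with the second term deleted.*

Part (a) can fail if a signal reveals the state. Let $\mu^H=(.1,.2,.7)$, $\mu^L=(.5,.5,0)$ and $\beta=2$. An unconstrained Bayesian takes action 1 if he has seen no signal or has ever seen realization 3, and takes action 0 otherwise. Three memory states implement this. So every optimal protocol reacts when the first signal is the intermediate realization 2.

With Gaussian signals of common variance, jumps occur at every $\eta$ by (b). By (a), however, the distances between cutoffs diverge, so jumps are a vanishing share of the moves out of each state.

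Parts (a) and (c) also delimit Wilson's finding that the chances of moving up and down from interior states stay bounded away from zero. Among bounded signals, it holds exactly when both endpoints are atoms.

Now return to finite signals, with $\xi(1)<\dots<\xi(S)$. Here $\kappa_+=\sqrt{\mu_S^H\mu_S^L}$ and $\kappa_-=\sqrt{\mu_1^H\mu_1^L}$. In Wilson's terms, state $i$ is *fluid up* if $\sigma_{i,i+1}(S)=1$ and *fluid down* if $\sigma_{i,i-1}(1)=1$. Otherwise it is *sticky* in that direction. Put
$$r=\kappa_+/\kappa_-,\qquad \tilde A_i=r^iA_i/\kappa_+,\qquad \tilde B_k=r^{-k}B_k .$$
For each interior state $i$, draw a vertical *gate* in the plane at abscissa $\sum_{k<i}\tilde B_k$, from height $\sum_{1<j<i}\tilde A_j$ to height $\sum_{1<j\le i}\tilde A_j$. The *taut string* is the shortest path through the gates from $(0,0)$ to $(\sum_k\tilde B_k,\sum_i\tilde A_i)$. Let $\phi_1,\dots,\phi_{M-1}$ be the slopes of its successive pieces.

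**Corollary 1 (Finite Signals).** *The slopes are positive, and $\hat c_k=r^k/\sqrt{\phi_k}$. At the extremal states,*
$$\sigma_{12}(S)\sim\frac{\hat c_1\sqrt\eta}{\kappa_+m_1^*},\qquad\sigma_{M,M-1}(1)\sim\frac{\hat c_{M-1}\sqrt\eta}{\kappa_-m_M^*}.$$
*At each interior state,*
$$\sigma_{i,i+1}(S)\to\min\Big(1,\sqrt{\phi_{i-1}/\phi_i}\Big),\qquad\sigma_{i,i-1}(1)\to\min\Big(1,\sqrt{\phi_i/\phi_{i-1}}\Big).$$
*For small $\eta$, state $i$ is fluid up if the string misses the top of gate $i$, and fluid down if it misses the bottom.*

So a state is sticky up where the string bends upward, and sticky down where it bends downward. One borderline case remains, in which the string touches an end of a gate without bending. Both chances then tend to one, but the corollary does not say whether both equal one.

## 7 Behavioral Implications

Proposition 2(a) shows that attention to striking evidence does not depend on there being a strongest signal. Inertia does not depend on randomization either. If $\xi$ has no atoms, Lemma 1 makes transitions almost surely deterministic, and inertia comes entirely from demanding cutoffs.

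Confirmation bias can be read in two ways. It may mean that a DM with a higher prior responds relatively more to high signals than a DM with a lower prior. Or it may mean that a DM with a high prior sometimes ignores the lowest signal at interior states.

**Corollary 2 (Confirmation Bias).** *Fix $M\ge3$, and consider priors at which information matters.*

*(a) For a bounded signal with regular tails, each interior state $i$ and each $\theta$, the limit of $u_i^\theta/d_i^\theta$ exists in $[0,\infty]$ and is nondecreasing in $\beta$.*

*(b) For a finite signal with $r>\sqrt\lambda+1/\sqrt\lambda$ and any such prior, every interior state is fluid down for small $\eta$.*

The first reading thus holds weakly for all regular tails, while the second can fail. For example, a binary signal with $\mu_S^H=.9$ and $\mu_S^L=.8$ has $r=6$ and $\sqrt\lambda=1.5$, so (b) applies. This qualifies the discussion after Wilson's Proposition 4, which suggests that a strong prior for $H$ produces downward stickiness even when the low signal is the stronger one. It does not conflict with the statement of that proposition.

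## 8 Related Literature and Conclusion

**A. Statistics and computer science.** Hellman and Cover (1970) bound the spread of beliefs across memory states, and approach the bound with ladders that react to nearly extreme signals. Steps 2 and 3 of Appendix A.1 refine their construction and their argument. For a fixed sample size, Flower and Hellman (1972) study Bernoulli observations, and Cover, Freedman and Hellman (1976) analyze two memory states with Gaussian observations. Berg, Ordentlich and Shayevitz (2024) survey the field. The taut string is a familiar device in nonparametric regression; see Davies and Kovac (2001).

**B. Economics.** The closest work is Wilson (2014), whose results I cite by their numbers in the June 2014 version. The model, the cutoff characterization, the limiting beliefs, and the finite-signal cases of Proposition 2(a)–(b) are from that paper. Later work changes the decision problem. Chatterjee and Hu (2023) study Wald's sequential problem, Leung (2026) many states of the world, and Liu and Miao (2026) a strategic sender. Jehiel and Steiner (2020) derive salience and confirmation bias from selective sampling. The payoff identity in Appendix A.1 applies the concavification idea familiar from Kamenica and Gentzkow (2011).

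**C. Open questions.** The asymptotic results hold $M$ fixed and do not say how small $\eta$ must be. For unbounded signals, I have shown that moderate signals are ignored, but have not computed the transition chances.

## A Omitted Proofs

### A.1 Bounded Signals: Proof of Propositions 1 and 2(a),(b)

For any protocol let
$$U_k^\theta=\sum_{i\le k<j}f_i^\theta\tau_{ij}^\theta,\qquad D_k^\theta=\sum_{j\le k<i}f_i^\theta\tau^\theta_{ij}.$$
Subscripts such as ${>}k$ denote sums over states. Summing (1) over the states above $k$ gives
$$U_k^\theta-D_k^\theta=\rho(f^\theta_{>k}-g_{>k}).\tag{11}$$
The addition formulas for $\sinh$ give
$$G(z,t)=\frac{\sinh(z-z_1^*)\sinh(z_M^*-t)}{\sinh(z_M^*-z_1^*)}-(\sinh(z-t))^+,\tag{12}$$
and the same identity holds for any other pair of endpoints. In particular,
$$B_k=m_M^*\sinh(z_M^*-t_k^*)-(\sinh(b-t_k^*))^+,\qquad \gamma A_i=m_M^*\sinh(z_i^*-z_1^*)-(\sinh z_i^*)^+ .\tag{13}$$
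Note also that $m_1^*e^{\pm z_1^*}+m_M^*e^{\pm z_M^*}=e^{\pm b}$.

**Step 1: A payoff identity.** Consider a protocol with optimal actions, ordered beliefs and $z_1<0<z_n$. By (2), $b\in[z_1,z_n]$. Let $G_0$ be the function (5) with endpoints $z_1,z_n$. Equations (2) and (12) give
$$\Pi=2(\sinh b)^++2G_0(b,0)-2\sum_im_iG_0(z_i,0).$$
With $\Gamma(p)=(\cosh(p-|b|)-1)/\sinh p$, this reads
$$\Pi=2(\sinh b)^++\Gamma(z_n-z_1)-\frac{\cosh(z_1+z_n-b)-1}{\sinh(z_n-z_1)}-2\sum_{1<i<n}m_iG_0(z_i,0).\tag{14}$$

We have $\Gamma'(p)=(\cosh p-\cosh b)/\sinh^2p$, which is positive for $p>|b|$. Also $\Gamma'(R)=2\gamma$ and $\bar\Pi=2(\sinh b)^++\Gamma(R)$. So if $n=M$ and $z_i\to z_i^*$ for all $i$, then
$$\bar\Pi-\Pi=(2\gamma+o(1))(R-z_M+z_1)+(2\gamma+o(1))\sum_{1<i<M}A_im_i+\mathcal E,\tag{15}$$
where $0\le\mathcal E=O((z_1+z_M-b)^2)$.

**Step 2: The loss is at most $(2\gamma+o(1))\Phi$.** Taking $m_i=\eta^{1/4}$ and $c_k=\eta^{1/2}$ in (6) shows that $\Phi\to0$. Also $\Phi>0$, since $J_\eta$ is infinite for large $c_1$.

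Choose $(m,c)$ with $J\equiv J_\eta(m,c)\sim\Phi$, and then multiply $c$ by $1-\sqrt J$. The objective remains asymptotic to $\Phi$. Since
$$w_\pm(u)\ge\sqrt J\,F_\pm^{-1}\big((1-\sqrt J)u\big),$$
the quantiles $F_+^{-1}(c_k/m_k)$ and $F_-^{-1}(c_k/m_{k+1})$ are now at most $\sqrt J$.

Build a protocol as follows. State $k$ moves to $k+1$ on the highest signals of $\nu$-measure $c_k/m_k$. State $k+1$ moves to $k$ on the lowest signals of $\nu$-measure $c_k/m_{k+1}$. Randomize at the margin if necessary; the high and low sets are disjoint for small $\eta$. Start in a state $j$ with $t_{j-1}^*\le b\le t_j^*$, reading $t_0^*=-\infty$ and $t_M^*=\infty$. Choose actions optimally.

Write $w_k^+=w_+(c_k/m_k)$ and $w_k^-=w_-(c_k/m_{k+1})$. Let $X_i=x_i/(m_ie^{z_i^*})$ and $Y_i=y_i/(m_ie^{-z_i^*})$, where $m_i$ still denotes the chosen number. Expanding $d\mu^H=e^{\zeta}d\nu$ and $d\mu^L=e^{-\zeta}d\nu$ near the endpoints turns (11) into
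$$X_k(1-w_k^++o(J))-X_{k+1}(1+w_k^-+o(J))=\frac\rho{c_k}e^{-t_k^*}(x_{>k}-e^bg_{>k}),$$
$$Y_k(1+w_k^++o(J))-Y_{k+1}(1-w_k^-+o(J))=\frac\rho{c_k}e^{t_k^*}(y_{>k}-e^{-b}g_{>k}).$$

The right sides are $O(J)$, and $X_1,Y_1$ are bounded. So $X_i=X_1+O(J)$ and $Y_i=Y_1+O(J)$. The interior $m_i$ are $O(J)$, while $\sum x_i=e^b$ and $\sum y_i=e^{-b}$. Hence $X_i$ and $Y_i$ are $1+O(J)$. The true masses are therefore $m_i(1+O(J))$, and the true beliefs are
$$z_i=z_i^*+\tfrac12(X_i-Y_i)+O(J^2).$$
Subtracting the two flow equations and using (13) gives
$$z_{k+1}-z_k=h-w_k^+-w_k^--\eta B_k/c_k+o(J).$$
Since $z_1+z_M-b=O(J)$, the claim follows from (15).

**Step 3: The shape of an optimal protocol.** Rewrite (11) as
$$T_k^\theta\equiv U_k^\theta+\rho f^\theta_{\le k}\,g_{>k}=D_k^\theta+\rho f^\theta_{>k}\,g_{\le k}.$$
This number is positive because $g_{>k}+g_{\le k}=1$. Since beliefs are ordered,
$$e^{2z_{k+1}}\big(e^{-2h_-}D_k^L+\rho f_{>k}^L\,g_{\le k}\big)\le e^{2b}T_k^H\le e^{2z_k}\big(e^{2h_+}U_k^L+\rho f^L_{\le k}\,g_{>k}\big).\tag{16}$$
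Thus $z_{k+1}-z_k\le h$, which is Hellman and Cover's bound.

By Step 2, the optimal payoff eventually exceeds the myopic payoff $2(\sinh b)^+$, so $z_1<0<z_n$. Equation (14) then gives $\Pi^*\le\bar\Pi$. By Step 2 again, $\Pi^*\to\bar\Pi$. In view of (14), this forces $z_n-z_1\to R$ and $z_1+z_n\to b$. So eventually $n=M$, and $z_i\to z_i^*$ for all $i$. The last term of (14) shows that the interior masses vanish, and (2) gives $m_1\to m_1^*$ and $m_M\to m_M^*$.

As $z_{k+1}-z_k\to h$, inequality (16) forces $U_k^L\sim T_k^L\sim D_k^L$. The two terms containing $\rho$ in $T_k^L$ are thus $o(T_k^L)$. Their sum is at least $\rho\min(f_1^L,f_M^L)$, so
$$\rho=o(U_k^L).\tag{17}$$

Because $U_k^L$ and $D_k^L$ are positive, Lemma 1 gives $z_{k+1}-h_-\le t_k\le z_k+h_+$. Hence $t_k\to t_k^*$. Eventually no signal carries a belief $z_i$ as far as a second cutoff, so there are no jumps. This proves Proposition 2(a),(b) for bounded signals.

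**Step 4: The loss is at least $(2\gamma+o(1))\Phi$.** In an optimal protocol, put $u_k=\int\sigma_{k,k+1}\,d\nu$ and $d_{k+1}=\int\sigma_{k+1,k}\,d\nu$. By Step 3,
$$u_k^H\sim e^{h_+}u_k,\quad u_k^L\sim e^{-h_+}u_k,\quad d_{k+1}^H\sim e^{-h_-}d_{k+1},\quad d_{k+1}^L\sim e^{h_-}d_{k+1}.\tag{18}$$
So $U_k^L\sim D_k^L$ means that $m_ku_k\sim m_{k+1}d_{k+1}$. Define $c_k=\min(m_ku_k,\,m_{k+1}d_{k+1})$, with $m_1$ and $m_M$ replaced by their limits in this definition. Then
$$c_k\sim m_ku_k\sim m_{k+1}d_{k+1}.\tag{19}$$

Let $P_k\ge0$ be the $\nu$-average of $z_k+\zeta-t_k$ over the moves $k\to k+1$. Let $Q_k\ge0$ be the $\nu$-average of $t_k-z_{k+1}-\zeta$ over the moves $k+1\to k$. These moves use the most extreme signals, so
$$h-(z_{k+1}-z_k)=P_k+Q_k+w_+(u_k)+w_-(d_{k+1}).\tag{20}$$

Multiply the $H$ version of (11) by $e^{b-t_k}/2$ and subtract $e^{t_k-b}/2$ times the $L$ version. The result is
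$$m_k\!\int\!\sigma_{k,k+1}\sinh(z_k+\zeta-t_k)\,d\nu+m_{k+1}\!\int\!\sigma_{k+1,k}\sinh(t_k-z_{k+1}-\zeta)\,d\nu=\rho\Big[\sum_{j>k}m_j\sinh(z_j-t_k)-(\sinh(b-t_k))^+\Big].$$
On the left, the arguments of $\sinh$ are nonnegative and uniformly $o(1)$. On the right, the bracket tends to $B_k$ by (13). Therefore
$$P_k+Q_k\sim\eta B_k/c_k .\tag{21}$$

Insert (20) and (21) into (15), and use the monotonicity of $w_\pm$. This gives $\bar\Pi-\Pi^*\ge(2\gamma+o(1))J_\eta(m,c)$. Together with Step 2, it proves Proposition 1. It also shows that the masses and traffic of any optimal protocol satisfy
$$J_\eta(m,c)\sim\Phi(\eta).\tag{22}$$
∎

### A.2 Unbounded Signals: Proof of Proposition 2(a),(b)

By symmetry assume $h_+=\infty$. For (a), it suffices to consider subsequences along which $n$ is constant and all differences between beliefs and cutoffs converge in the extended reals. By Lemma 1, $t_i-z_i\to\infty$ implies $u_i^\theta\to0$, and $z_i-t_{i-1}\to\infty$ implies $d_i^\theta\to0$.

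I show that $t_i-z_i\to\infty$ for all $i$. Then all $u_i^H$ vanish, the second inequality in (3) gives $\lim(z_{i+1}-t_i)\ge h_-$, and (a) follows.

Suppose not. Let $k<n$ be the highest state with $t_k-z_k$ bounded, and let $i\le k$ be the lowest state with $t_k-z_i$ bounded. Put $Y=y_i+\dots+y_k$.

**Step 1: $y_{k+1}=O(Y)$.** Since $K_+$ is everywhere positive, (3) shows that $d_i^L$ and $d_{k+1}^L$ are eventually bounded away from zero. So $i>1$, and both $z_i-t_{i-1}$ and $z_{k+1}-t_k$ are bounded.

By the choice of $i$ and $k$, the gaps $t_{i-1}-z_{i-1}$ and $t_{k+1}-z_{k+1}$ have limit $\infty$. Hence $u_{i-1}^H\to0$ and $u_{k+1}^H\to0$. By the second inequality in (3), both $z_i-t_{i-1}$ and $z_{k+1}-t_k$ have limits of at least $h_-$.

If $h_-=\infty$, this is already a contradiction. Otherwise $\lim(z_{k+1}-t_{i-1})\ge2h_->h_-$. Eventually every downward move from $k+1$ lands in $\{i,\dots,k\}$, so $Y\ge(1-\eta)y_{k+1}d_{k+1}^L$.

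**Step 2: $Y=o(y_{k+1})$.** Weigh the balance equation (4) for state $k+1$ at $t_k$. Downward moves contribute nonpositively, so the left side is at most
$$e^{2(z_{k+1}-t_k)}y_{k+1}(\rho+u_{k+1}^H)=o(y_{k+1}).$$
All terms on the right are nonnegative. The inflow from each $j\in\{i,\dots,k\}$ contributes at least
$$y_j\big[K_+(t_k-z_j)-\mu^H\{\zeta\ge t_{k+1}-z_j\}\big]\ge y_j\big[K_+(t_k-z_i)-o(1)\big].$$
Since $K_+(t_k-z_i)$ is bounded away from zero, $Y=o(y_{k+1})$. This contradicts Step 1 and proves (a).

**Step 3: Jumps.** At any $\eta$, the event $z_1+\zeta>t_{n-1}$ has positive chance and sends state 1 to state $n$. This is a jump if $n\ge3$.

Finally, suppose that $h_+=h_-=\infty$ and $n<M$. Append an unused absorbing state with action 1, whose values are $(1,1)$. The protocol remains optimal. By the derivative formula in Lemma 1, the new state is almost surely no better than the best old one at the belief $z_1+\zeta$. As these beliefs are unbounded above, $v_n^H=1$.

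Appending an absorbing state with action 0 instead gives $v_1^L=0$. By mutual absolute continuity, $v_1^H=0$. But state $n$ leads to state 1 with positive chance, so $v_n^H<1$. This is a contradiction. ∎

### A.3 Transition Chances: Proof of Proposition 2(c),(d)

**Step 1: The limiting program.** If $\alpha_\pm>0$, then
$$w_\pm(u)\sim\frac{\alpha_\pm}{1+\alpha_\pm}(u/\kappa_\pm)^{1/\alpha_\pm}\qquad\text{as }u\downarrow0.$$
If $\alpha_\pm=0$, then $w_\pm(u)=0$ exactly when $u\le\kappa_\pm$. So for fixed $y>0$, the ratio $w_\pm(\delta^\alpha y)/\delta$ converges to a limit $\omega_\pm(y)$:

- If $\alpha_\pm=\alpha>0$, then $\omega_\pm(y)=\frac\alpha{1+\alpha}(y/\kappa_\pm)^{1/\alpha}$.
- If $\alpha=0$, then $\omega_\pm(y)$ is $0$ for $y\le\kappa_\pm$ and $\infty$ otherwise.
- If $\alpha_-<\alpha$, then $\omega_-=0$.

Substitute $m_i=\delta m_i'$ for interior $i$ and $c_k=\delta^{1+\alpha}c_k'$ in (6). For fixed $(m',c')$, the two terms involving $m_1^*$ and $m_M^*$ are $o(\delta)$. Thus $J_\eta/\delta$ converges pointwise to
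$$\hat J(m',c')=\sum_k\frac{B_k}{c_k'}+\sum_{1<i<M}\Big[A_im_i'+\omega_+\Big(\frac{c_i'}{m_i'}\Big)+\omega_-\Big(\frac{c_{i-1}'}{m_i'}\Big)\Big].$$

For $\alpha>0$ the bracket equals $A_im_i'+\frac\alpha{1+\alpha}(N_i/m_i')^{1/\alpha}$. For $\alpha=0$ it equals $A_im_i'$, subject to $m_i'\ge N_i$. In both cases its minimum over $m_i'$ is the corresponding term of (7), attained only at the value given by the formula in (8). So $\inf\hat J=\Psi(\hat c)$, and $\limsup\Phi/\delta\le\Psi(\hat c)$.

**Step 2: Convergence.** Now let $(m',c')$ be the rescaled masses and traffic of the optimal protocols. By (22), $J_\eta/\delta$ is bounded. So $m'$ is bounded above and $c'$ is bounded away from zero.

Since $w_+$ is monotone and $\omega_+(y)\to\infty$ as $y\to\infty$, the ratios $c_i'/m_i'$ are bounded for interior $i$. The same holds for $c_1'/m_2'$ if $\alpha_-=\alpha$. All subsequential limits of the coordinates are therefore positive and finite, except that $c_1'$ may diverge if $\alpha_-<\alpha$.

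The $w_\pm$ are monotone and the $\omega_\pm$ are left-continuous. Hence at any subsequential limit, $\hat J$ is at most the lower limit of $J_\eta/\delta$ along that subsequence, which is at most $\Psi(\hat c)$. By uniqueness, the limit is $(\hat m,\hat c)$, with $c_1'\to\infty$ if $\alpha_-<\alpha$. It follows that $\Phi\sim\Psi(\hat c)\delta$. Equations (18) and (19) now give (9), except for $k=1$ when $\alpha_-<\alpha$.

**Step 3: The first cutoff when $\alpha_-<\alpha$.** Let $p=z_1+h_+-t_1$, which tends to zero. By Lemma 1, $F_+(p-)\le u_1\le F_+(p)$, so $p\sim(u_1/\kappa_+)^{1/\alpha}$. Hence
$$P_1=p-w_+(u_1)\sim\frac1{1+\alpha}\Big(\frac{c_1}{\kappa_+\bar m_1}\Big)^{1/\alpha}.$$

If $\alpha_->0$, the same argument shows that $Q_1$ is asymptotic to the second term of (10) at $c=c_1$. By (21), $c_1$ solves (10) up to a factor $1+o(1)$. The ratio of the left side of (10) to the right has elasticity at least one in $c$. So $c_1\sim\bar c_1$.

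If $\alpha_-=0$, let $c^\circ$ be the root of (10) without its second term. By (21), $c_1\le(1+o(1))c^\circ$, with asymptotic equality along any subsequence where $Q_1=0$. Also $d_2\le\kappa_-+o(1)$, and $d_2\ge\kappa_-$ whenever $Q_1>0$. So $c_1\le(1+o(1))\kappa_-\bar m_2$, with asymptotic equality where $Q_1>0$. Thus $c_1\sim\min(c^\circ,\kappa_-\bar m_2)$. ∎

### A.4 Finite Signals: Proof of Corollary 1

**Step 1: The string.** With $\tilde c_k=r^{-k}c_k$,
$$\Psi=\sum_k\tilde B_k/\tilde c_k+\sum_i\tilde A_i\max(\tilde c_{i-1},\tilde c_i).$$
This is convex in $\tilde c$. At its minimizer there are weights $\chi_i\in[0,1]$ such that
$$\tilde B_k/\tilde c_k^{\,2}=(1-\chi_k)\tilde A_k+\chi_{k+1}\tilde A_{k+1},\tag{23}$$
where terms for states 1 and $M$ are absent. Here $\chi_i=1$ if $\tilde c_{i-1}>\tilde c_i$, and $\chi_i=0$ if $\tilde c_{i-1}<\tilde c_i$.

Consider the polygonal path that crosses each gate $i$ at the fraction $\chi_i$ of its height. By (23), its slopes are $\tilde c_k^{\,-2}$. It bends upward only at tops of gates, and downward only at bottoms. These are the first-order conditions for minimizing length, which is strictly convex in the crossing heights. So this path is the taut string.

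The stated asymptotics now follow from (9), since $\hat m_i=r^i\max(\tilde c_{i-1},\tilde c_i)/\kappa_+$.

**Step 2: For interior $i$, $P_i+Q_{i-1}\sim A_im_i$.** Without jumps, (1) reads
$$\rho(v_i^\theta-a_i)=u_i^\theta\Delta_i^\theta-d_i^\theta\Delta_{i-1}^\theta .\tag{24}$$
Put $W_i^\theta=U_i^\theta\Delta_i^\theta/\rho$ and $W_0^\theta=0$. By (18) and (19), $D_k^\theta\sim U_k^\theta$ for both $\theta$. Multiplying (24) by $f_i^\theta/\rho$ gives
$$W_i^\theta-(1+o(1))W_{i-1}^\theta=f_i^\theta(v_i^\theta-a_i).$$
So the $W_i^\theta$ are bounded. As $U_i^H$ and $U_i^L$ have the same order, (17) gives $\Delta_i^\theta\to0$.

Since $g\cdot v^\theta=f^\theta\cdot a$, every $v_i^\theta$ tends to $\lim f_M^\theta$. The recursion then gives $W_i^\theta\to\lim f_1^\theta f_M^\theta$ for all $1\le i<M$. With $\Delta_k=(\Delta_k^H\Delta_k^L)^{1/2}$, we obtain $c_k\Delta_k\sim\gamma\rho$.

Now multiply the $H$ version of (24) by $x_i/2$ and subtract $y_i/2$ times the $L$ version. The left side is
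$$\rho m_i\big[\tfrac12(e^{z_i}v_i^H-e^{-z_i}v_i^L)-(\sinh z_i)^+\big],$$
which is asymptotic to $\rho m_i\gamma A_i$ by (13). The right side is
$$m_i\Delta_i\!\int\!\sigma_{i,i+1}\sinh(z_i+\zeta-t_i)\,d\nu+m_i\Delta_{i-1}\!\int\!\sigma_{i,i-1}\sinh(t_{i-1}-z_i-\zeta)\,d\nu\ \sim\ \gamma\rho(P_i+Q_{i-1}).$$

**Step 3: Exact fluidity.** State 1 randomizes after realization $S$, so $P_1=0$. Multiplying (23) by $\tilde c_k$ gives
$$B_k/\hat c_k=(1-\chi_k)A_k\hat m_k+\chi_{k+1}A_{k+1}\hat m_{k+1}.$$
Starting from $P_1=0$, apply (21) and Step 2 alternately. By induction,
$$Q_{i-1}/\sqrt\eta\to\chi_iA_i\hat m_i,\qquad P_i/\sqrt\eta\to(1-\chi_i)A_i\hat m_i .$$
If $\chi_i<1$, then eventually $P_i>0$. This means $z_i+h_+>t_i$, so state $i$ is fluid up. Likewise it is fluid down if $\chi_i>0$. ∎

### A.5 Confirmation Bias: Proof of Corollary 2

**Part (a).** Assume $\alpha_+\ge\alpha_-$ by symmetry. By (9), the limit of $u_i^\theta/d_i^\theta$ is $e^{\pm h}\hat c_i/\hat c_{i-1}$, with the plus sign for $\theta=H$. The exception is $i=2$ when $\alpha_-<\alpha$, where the limit is zero for every prior.

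Measured from $z_1^*$, the points $z_i^*$ and $t_k^*$ do not depend on $b$. The point $b$ lies at distance $(R+b)/2$, and the point $0$ at distance $(R-b)/2$. By (5), $G(z,t')/G(z,t)$ is nondecreasing in $z$ when $t'>t$. Let primes denote a higher prior. Then $B_k'/B_k$ is nondecreasing in $k$, and $A_i'/A_i$ is nonincreasing in $i$.

It remains to show that $q_k=\hat c_k'/\hat c_k$ is nondecreasing in $k$. If $\alpha_-<\alpha$, this is immediate from Proposition 2(d).

If $\alpha_-=\alpha>0$, the first-order conditions for (7) are
$$B_k\hat c_k^{-\frac{2+\alpha}{1+\alpha}}=A_k^{\frac1{1+\alpha}}\psi_+(\hat c_{k-1}/\hat c_k)+A_{k+1}^{\frac1{1+\alpha}}\psi_-(\hat c_{k+1}/\hat c_k).$$
Terms for states 1 and $M$ are absent, and
$$\psi_\pm(y)=\Big((1+\alpha)^{\alpha}\kappa_\pm\big[1+(\kappa_\pm y/\kappa_\mp)^{1/\alpha}\big]\Big)^{-1/(1+\alpha)}$$
is decreasing. Suppose that $q_j>\dots>q_k$ is a maximal strictly decreasing run, with $j<k$. Then $q_j$ is at least as large as its neighbors, and $q_k$ is at most as large as its neighbors. Comparing the first-order conditions at the two priors gives
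$$\frac{B_j'}{B_j}\,q_j^{-\frac{2+\alpha}{1+\alpha}}\ \ge\ \Big(\frac{A_{j+1}'}{A_{j+1}}\Big)^{\frac1{1+\alpha}}\ \ge\ \frac{B_k'}{B_k}\,q_k^{-\frac{2+\alpha}{1+\alpha}} .$$
Hence $q_k\ge q_j$, a contradiction.

For $\alpha=0$, hold $A$, $B$ and $\kappa_\pm$ fixed and let $\alpha\downarrow0$ in (7). The objectives are convex in $\log c$ and converge locally uniformly to one with a unique minimizer. So the minimizers converge, and the inequality is preserved.

**Part (b).** By Corollary 1, it suffices to show that every $\chi_i$ is positive. For $i=2$, this is (23) at $k=1$.

Suppose $\chi_i=0$ for some $i\ge3$. Then $\tilde c_{i-1}\le\tilde c_i$, and (23) gives
$$\tilde A_i/\tilde B_i\le\phi_i\le\phi_{i-1}\le\tilde A_{i-1}/\tilde B_{i-1}.$$
Using (5),
$$r^2\le\frac{A_{i-1}}{A_i}\cdot\frac{B_i}{B_{i-1}}\le\frac{\sinh(z_M^*-z_i^*+h)}{\sinh(z_M^*-z_i^*)}\cdot\frac{\sinh(t_{i-1}^*-z_1^*+h)}{\sinh(t_{i-1}^*-z_1^*)}.$$
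The arguments in both denominators are at least $h$, so each ratio is at most $2\cosh h=\sqrt\lambda+1/\sqrt\lambda$. This contradicts the assumption on $r$. ∎
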